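# Multicast Keys for Secure and Private Linear Function Retrieval in Combinatorial Multi-access Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-access network, a server with $N$ files serves $K=\binom Cr$ users, one for each set of $r$ out of $C$ caches. Chinnapadamala and Rajan (arXiv:2301.07317) gave a Secure, Private Linear Function Retrieval (SP-LFR) scheme for this network. They bounded its gap to the uncoded-placement optimum at one memory point, for $N\ge 2Kr$. We improve both results for $2\le r<C$, large files and non-colluding users. At each of their rates $\binom C{t+r}/\binom Ct$, we divide the key memory by at least $\binom{t+r-1}{r-1}$, and we achieve rate $K$ with memory $M_0=\frac{K-1}{C-r}$ in place of $\frac{rK}{C}$. Combined with a second scheme, this is within a factor $2(r+1)$ in memory of every secure scheme, for all $N$, all $C$ and all rates. No factor depending only on $r$ holds for the earlier scheme. When privacy must hold even against a user who knows the library, we show that, for fixed $C$ and $r$, the least feasible cache size tends to $M_0$ and the optimal rate at $M_0$ tends to $K$. Both converge exponentially fast in $N$.

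## I. INTRODUCTION

Coded caching, introduced by Maddah-Ali and Niesen [2], fills caches before the demands are known so that one transmission can later serve many users. Security against an eavesdropper was added in [3], demand privacy in [4], [5], and Linear Function Retrieval (LFR) in [6]. Yan and Tuninetti [7] met all three requirements for dedicated caches by superposing security keys and privacy keys.

In a multi-access network, every user reads several caches. The combinatorial topology, with one user for each $r$-set of caches, is due to Muralidhar, Katyal and Rajan [8]. Their scheme is optimal under uncoded placement for $N\ge K$ [9]. Namboodiri and Rajan [10] reduced its memory by coded placement and proved a gap of 21 for $r=2$ and $N\ge K$. These works require neither security nor privacy.

The work closest to ours is [1], which gives the best SP-LFR tradeoff we know of for this topology. Later work treats other models. Users have additional private caches in [11]. In [12], and in [13] for the cyclic topology, a user must learn nothing about the files it did not request. Under that requirement, [12] proves $M\ge\frac{K-1}{C-r}$ for $N\ge K$. That proof does not apply here, because our users may learn other files.

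We first recall the scheme of [1] and two standard tools.

### A. The SP-LFR Scheme of [1]

For an integer $t$, put
$$R_t=\frac{\binom C{t+r}}{\binom Ct}=\frac{\binom{C-t}{r}}{\binom{t+r}{r}},\qquad p_t=\frac{\binom{C-r}{t}}{\binom Ct}.$$
Each file is split into subfiles indexed by the $t$-subsets of $[C]$, and a cache stores the subfiles whose index contains it. A user needs one superposed key for every subfile index that it misses. Each such key is secret-shared separately among the $r$ caches of that user. Up to rounding, Theorem 1 of [1] achieves the rate $R_t$, for $t\in[0:C-r]$, with memory
$$\frac{Nt}{C}+\binom{C-1}{r-1}p_t=\frac{Nt}{C}+\binom{t+r-1}{r-1}\frac{\binom{C-1}{t+r-1}}{\binom Ct}.\tag{1}$$

Let $R_u(M)$ be the piecewise linear curve through the points $(Nt/C,R_t)$, $t\in[0:C-r+1]$, continued by zero. This is the uncoded-placement optimum of [8], [9]. Theorem 6 of [1] shows that the SP-LFR rate is at most $2R_u(M)$ at $M=rK/C$ when $N\ge2Kr$.

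### B. Two Standard Tools

*Han's inequality* [14] says that, for random variables $Y_1,\dots,Y_n$ and $T$, the average of $H(Y_J\mid T)/j$ over the $j$-subsets $J\subseteq[n]$ is nonincreasing in $j$.

**Lemma 1.** Consider a block matrix whose row blocks $x$ have heights $a_x$ and whose column blocks $y$ have widths $b_y$. Some blocks are zero, and all other entries are distinct indeterminates. Suppose there are numbers $\lambda_{xy}\ge0$, vanishing on the zero blocks, with $\sum_y\lambda_{xy}\ge a_x$ and $\sum_x\lambda_{xy}\le b_y$. Then some minor that uses all the rows is a nonzero polynomial over $\mathbb F_2$.

*Proof:* The inequalities show that the total height of any set of row blocks is at most the total width of the column blocks adjacent to it. By Hall's theorem, the rows can be matched to distinct columns through nonzero entries. Setting the matched entries to 1 and all others to 0 gives a permutation submatrix. ∎

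### C. Our Contribution

- We store the privacy keys as coded multicast messages, so that one stored packet serves many users. This lowers the memory (1) for every $t\ge1$, and also for $t=0$ when $r\le C-2$ (Theorem 1).
- A second scheme gives a tradeoff that does not depend on $C$. Its construction also shows that, for fixed $N$ and $r$, the memory cost of adding privacy to security vanishes as $C\to\infty$ (Theorem 2).
- For privacy against a user who knows the library, a new converse determines the least cache size within a factor 2 when $N\ge K$. It also determines it up to an error exponentially small in $N$ (Theorem 3).
- The two schemes together are within a factor $2(r+1)$ in memory of the optimum at every rate, with no restriction on placement. We also give gaps in rate when $N$ is large enough (Theorem 4).

Several ingredients come from earlier work. Key superposition is from [7], and the data memory that we use was first achieved in [10]. The requirement on our demand masks is an instance of distributed multi-user secret sharing [15], whose capacity region under perfect privacy was found in [16]. Our point $t=0$ is essentially an application of such a code. The second scheme adapts the virtual-user method of [4], [5].

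### D. Paper Organisation

Section II states the problem. Section III gives an example and the converse bounds. Sections IV and V describe the two schemes. Section VI collects the main results, and Section VII concludes. The gaps are proved in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The family of $j$-subsets of $[C]$ is $\Omega_j$, and $\binom nj=0$ for $j>n$. For a set $J$, we write $Y_J=(Y_j)_{j\in J}$.

## II. PROBLEM SETTING

Throughout, $N\ge2$, $2\le r<C$, $K=\binom Cr$ and
$$M_0=\frac{K-1}{C-r}.$$
The library $W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits. Entropies are measured in units of $F$ bits. User $g\in\Omega_r$ reads the caches $Z_g=(Z_c)_{c\in g}$.

*Placement Phase:* Each $Z_c$ is a function of $W$ and of private server randomness $\Theta$, which is independent of $W$.

*Delivery Phase:* User $g$ has a demand $d_g\in\mathbb F_2^N$ and wants $B_g=\sum_n d_{g,n}W_n$. The server broadcasts a function $X$ of $W$, $\Theta$ and $\mathbf d=(d_g)_g$. The following must hold for every $\mathbf d$.

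- *Correctness:* each user $g$ decodes $B_g$ from $(X,d_g,Z_g)$.
- *Security:* $I(W;X)=0$.
- *Privacy:* for each $g$, the joint law of $(X,Z_g,W)$ depends on $\mathbf d$ only through $d_g$.

This is the form of privacy established by the proof in [1]. For independent demands, it implies the weaker condition $I(d_{\Omega_r\setminus\{g\}};X,d_g,Z_g)=0$ stated there. Proposition 2, and the lower bounds drawn from it, need the form above. All our other results hold under either condition.

A pair $(M,R)$ is *achievable* if, for every $\epsilon>0$, some scheme has caches of at most $(M+\epsilon)F$ bits and broadcasts at most $(R+\epsilon)F$ bits. Running schemes independently on separate file segments preserves all three conditions. Hence $F$ may be taken arbitrarily large, and the achievable pairs form a closed convex set. Data whose size does not depend on $F$ are negligible, as are the headers in [1]. We omit $\epsilon$ in the converse proofs, where it contributes only $O(\epsilon)$.

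The optimal SP-LFR tradeoff is denoted by $M^*(R)$ or $R^*(M)$, and $M_{\min}=\inf_RM^*(R)$. A Secure LFR (S-LFR) scheme need not be private. The optimal S-LFR tradeoff is denoted by $M_S^*(R)$ or $R_S^*(M)$.

## III. MOTIVATING EXAMPLE AND CONDITIONS ON CACHE MEMORY

**Example 1.** Let $C=N=3$, $r=2$ and $t=1$. The scheme of [1] has $(M,R)=(5/3,1/3)$.

Split each file into three subfiles, viewed as row vectors over $\mathbb F_4$. Let $\mathbf W_i$ stack the three subfiles with index $i$. Fix distinct $\gamma_1,\gamma_2,\gamma_3\in\mathbb F_4$. The server draws a uniform key $V$ of the size of a subfile, and a uniform seed $Q_{g,c}\in\mathbb F_4^{1\times3}$ for each user $g$ and each $c\in g$. Cache $c$ stores $\mathbf W_c$, its two seeds, and the single packet $D_c$, where
$$\begin{aligned}
D_1&=\gamma_1V+Q_{12,1}\mathbf W_3+Q_{13,1}\mathbf W_2,\\
D_2&=\gamma_2V+Q_{12,2}\mathbf W_3+Q_{23,2}\mathbf W_1,\\
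D_3&=\gamma_3V+Q_{13,3}\mathbf W_2+Q_{23,3}\mathbf W_1.
\end{aligned}$$
For $g=\{a,b\}$, put $P_g=(Q_{g,a}+Q_{g,b})/(\gamma_a+\gamma_b)$. The server sends every $q_g=d_g+P_g$, together with
$$Y=V+q_{12}\mathbf W_3+q_{13}\mathbf W_2+q_{23}\mathbf W_1.$$

User $\{1,2\}$ removes the terms in $\mathbf W_1$ and $\mathbf W_2$ from $D_1$, $D_2$ and $Y$. The first two packets then give $V+P_{12}\mathbf W_3$, and subtracting this from the third leaves $d_{12}\mathbf W_3$. The seeds in cache 3 hide $d_{13}$ and $d_{23}$ from this user, and $V$ hides the library from the eavesdropper. Thus $(4/3,1/3)$ is achievable.

The first converse extends the bound $M\ge K/C$ of [1, Proposition 1].

**Proposition 1.** For integers $s\in[r:C]$ and $1\le k\le\min\{N,\binom sr\}$, every achievable S-LFR pair satisfies
$$sM\ge N-\Big(\frac Nk-1\Big)\min\{R,k\}.\tag{2}$$

*Proof:* Put $Z=Z_{[s]}$. By Han's inequality, some $k$-set $J\subseteq[N]$ has $\alpha:=I(W_J;Z)\le\frac kNI(W;Z)$. Let $k$ users contained in $[s]$ request the files in $J$. Then $(X,Z)$ determines $W_J$, so $\alpha\ge k-\min\{R,k\}$. Using security in the first equality,
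$$sM\ge I(W;Z\mid X)=I(W;X,Z)\ge k+I(W;Z\mid W_J)=k+I(W;Z)-\alpha\ge k+\Big(\frac Nk-1\Big)\alpha .$$
Substituting the lower bound on $\alpha$ gives (2). ∎

The second converse uses privacy. If $M<M_0$, a user must learn something about the files requested by the others. Privacy spreads this leakage over the whole library, and we show that it must then grow geometrically.

**Proposition 2.** Let $N\ge K$. Every achievable SP-LFR pair satisfies
$$M\ge M_0-\Big(M_0-\frac1r\Big)\Big(\frac rC\Big)^{\lfloor (N-1)/(K-1)\rfloor},\tag{3}$$
$$M\ge\tfrac12\min\{M_0,N/r\}.\tag{4}$$
If $N\ge2K$ and $M=M_0$, then also
$$R\ge K-(rM_0-1)\Big(\frac rC\Big)^{\lfloor (N-2K)/(K-1)\rfloor}.\tag{5}$$

*Proof:* Suppose that user $h$ requests $W_n$, and let $J\subseteq[N]\setminus\{n\}$. By privacy, $I(W_J;X,Z_h)$ depends only on $(h,n,J)$. Let $f_j$ be its average over all such triples with $|J|=j$. Then $f_0=0$. Security and correctness give
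$$rM\ge I(W;X,Z_h)\ge1+I(W_J;X,Z_h),$$
so
$$f_j\le rM-1\qquad(0\le j\le N-1).\tag{6}$$

Let $j+K\le N$. Choose uniformly a $j$-set $J$ of files, an assignment of $K$ distinct files outside $J$ to the users, and a user $h$. Let $J_h$ be the set of files requested by the other users. For each such choice, security gives
$$rM\ge H(Z_h\mid X)=I(W_J;X,Z_h)+H(Z_h\mid X,W_J).\tag{7}$$
Since $(X,Z_{[C]})$ determines $W_{J_h}$,
$$\begin{aligned}
H(Z_{[C]}\mid X,W_J)-H(Z_h\mid X,W_J)&\ge H(W_{J_h}\mid X,Z_h,W_J)\\
&=K-1-I(W_{J\cup J_h};X,Z_h)+I(W_J;X,Z_h).
\end{aligned}\tag{8}$$

Let $\eta$ be the average of $H(Z_h\mid X,W_J)$. By (7), $\eta\le rM-f_j$. By Han's inequality applied to the caches, the average of the left side of (8) is at most $\frac{C-r}{r}\eta$. Hence
$$\frac{C-r}{r}(rM-f_j)\ge K-1-f_{j+K-1}+f_j,$$
which rearranges to
$$f_{j+K-1}\ge\frac Cr f_j+(C-r)(M_0-M).\tag{9}$$

Apply (9) $i=\lfloor(N-1)/(K-1)\rfloor$ times, starting from $j=0$. With (6), this gives
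$$rM-1\ge r(M_0-M)\big((C/r)^i-1\big),$$
which is (3).

For (4), we may assume $rM\le N$. Han's inequality applied to the files shows that $f_j/j$ is nondecreasing. By (9) with $j=0$ and by (6),
$$1-\frac M{M_0}\le\frac{f_{K-1}}{K-1}\le\frac{rM-1}{N-1}\le\frac{rM}{N}.$$
Thus $M(1/M_0+r/N)\ge1$, and (4) follows.

For (5), make the same random choice with $j=K$. Since the users could instead request the files in $J$, we have $I(W_J;Z_{[C]})\ge K-R$. Therefore
$$(C-r)M\ge I(W_{J\cup J_h};Z_{[C]}\mid X,Z_h)\ge(K-1)+(K-R)-I(W_{J\cup J_h};X,Z_h).$$
Averaging at $M=M_0$ gives $R\ge K-f_{2K-1}$. Now apply (9) $i=\lfloor(N-2K)/(K-1)\rfloor$ times, starting from $j=2K-1$. By (6), $(C/r)^if_{2K-1}\le rM_0-1$, which proves (5). ∎

## IV. SP-LFR SCHEME WITH MULTICAST KEYS

Fix $t\in[0:C-r+1]$ and put $m=r!$. The keys are arranged in $r$ layers, and layer $j$ has weight $w_j\ge0$. Call $w=(w_1,\dots,w_r)$ *admissible* if every $mw_j$ is an integer and
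$$\sum_{j=e}^r\frac{e\binom{r-e}{j-e}}{\binom{r-j+e}{e}}\,w_j\ge1\qquad\text{for all }e\in[r].\tag{10}$$

**Lemma 2.** The weights $(0,\dots,0,1)$ are admissible. So are the weights
$$w_j=\frac1{j\binom{r-1}{j}}\quad(1\le j<r),\qquad w_r=\frac1r,\tag{11}$$
and these satisfy (10) with equality.

*Proof:* For the first choice, the sum in (10) equals $e$.

For (11), the numbers $mw_j=r\,(j-1)!\,(r-j-1)!$ for $j<r$ and $mw_r=(r-1)!$ are integers. For $j\in[e:r]$, put
$$\varphi_j=\frac{\binom{j-1}{e}}{\binom re\binom{r-j+e}{e}},$$
so that $\varphi_e=0$ and $\varphi_r=1-e/r$. For $e\le j<r$,
$$\varphi_{j+1}-\varphi_j=\frac{\binom je}{\binom re\binom{r-j+e}{e}}\cdot\frac{er}{j(r-j)}=\frac{e\binom{r-e}{j-e}}{\binom{r-j+e}{e}}\,w_j .$$
Here we used $\binom je/\binom re=\binom{r-e}{j-e}/\binom rj$. The terms of (10) with $j<r$ therefore add up to $1-e/r$, and the last term is $e/r$. ∎

*Public Matrices:* Fix admissible weights and put $a=\frac mr\big(\binom Ct-\binom{C-r}{t}\big)$. The scheme uses the following matrices over a field $\mathbb F=\mathbb F_{2^l}$:

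- $E_{c,\mathcal T}$, of size $a\times m$, for $c\in\mathcal T\in\Omega_t$;
- $G_c$, of size $mw_r\times m$, for $c\in[C]$;
- $L_{g,A,c}$, of size $m\times mw_{|A|}$, for $c\in A\subseteq g\in\Omega_r$.

Blocks with other indices are zero.

**Lemma 3.** For large enough $l$, these matrices can be chosen so that the following hold for every $h\in\Omega_r$.

1. The square matrix $[E_{c,\mathcal T}]$, with row blocks $c\in h$ and column blocks $\mathcal T$ meeting $h$, is invertible.
2. The matrix $\Gamma_h=\sum_{c\in h}L_{h,h,c}G_c$ is invertible.
3. The matrix $[L_{g,A,c}]$, with row blocks $g\ne h$ and column blocks $(A,c)$ such that $|A|\le r$ and $c\in A\setminus h$, has full row rank.

*Proof:* Treat all entries as indeterminates. It suffices to find, for each condition and each $h$, a nonzero polynomial whose nonvanishing implies that condition. The product of these polynomials takes a nonzero value once $2^l$ exceeds its degree.

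For condition 1, apply Lemma 1 to the transpose, with $\lambda_{\mathcal T,c}=m/|\mathcal T\cap h|$ for $c\in\mathcal T\cap h$. Each $\mathcal T$ has total $m$. By symmetry, each $c\in h$ has total $a$.

For condition 2, the case $e=r$ of (10) gives $rmw_r\ge m$. Thus $\Gamma_h$, which is the product of an $m\times rmw_r$ matrix and an $rmw_r\times m$ matrix, can be specialised to the identity.

For condition 3, write $e=|g\setminus h|$ and $j=|A|$. Put
$$\lambda_{g,(A,c)}=\frac{mw_j}{\binom{r-j+e}{e}}\qquad\text{if } c\in g\setminus h\subseteq A\subseteq g,$$
and zero otherwise. For a fixed $(A,c)$, the contributing users arise by adding to $A$ any $r-j$ of the $r-j+e$ elements of $h\setminus A$. So that column block has total exactly $mw_j$. For a fixed $g$, there are $e$ choices of $c$ and $\binom{r-e}{j-e}$ choices of $A$ of size $j$. So that row block has total at least $m$, by (10). Lemma 1 applies. ∎

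For the weights (11), all row and column totals in the last argument are exact. Summing $\lambda$ in both ways gives
$$\sum_{j=1}^rw_j\binom{C-1}{j-1}=\frac{K-1}{C-r}=M_0.\tag{12}$$

*Placement Phase:* Let $F=lmb\binom Ct$, with $b$ large. Split $W_n$ into subfiles $W_{n,\mathcal T}\in\mathbb F^{m\times b}$, $\mathcal T\in\Omega_t$. Let $\mathbf W_{\mathcal T}\in\mathbb F^{mN\times b}$ stack the $N$ subfiles with index $\mathcal T$. With $\Delta_g=d_g\otimes I_m$, the part of $B_g$ with index $\mathcal T$ is $\Delta_g\mathbf W_{\mathcal T}$.

The server draws the following independently and uniformly:

- a security key $V_S\in\mathbb F^{m\times b}$ for each $S\in\Omega_{t+r}$;
- a seed $Q_{A,c}\in\mathbb F^{mw_{|A|}\times mN}$ for each $A\subseteq[C]$ with $|A|\le r$ and each $c\in A$.

Cache $c$ stores the coded data $\sum_{\mathcal T\ni c}E_{c,\mathcal T}W_{n,\mathcal T}$ for every $n$, and its own seeds $Q_{A,c}$. For each $j\in[r]$ and each $S\in\Omega_{t+j}$ containing $c$, it also stores
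$$D_{S,c}=\sum_{\substack{A\subseteq S,\ |A|=j\\ c\in A}}Q_{A,c}\mathbf W_{S\setminus A}+\begin{cases}G_cV_S,&j=r,\\0,&j<r.\end{cases}\tag{13}$$

*Cache Memory:* The size of the seeds does not depend on $b$. As $b\to\infty$, the memory tends to
$$M=\frac Nr(1-p_t)+\frac1{\binom Ct}\sum_{j=1}^rw_j\binom{C-1}{t+j-1}.\tag{14}$$

*Delivery Phase:* Define the masks
$$P_g=\Gamma_g^{-1}\sum_{A\subseteq g}\sum_{c\in A}L_{g,A,c}Q_{A,c}.$$
The server sends
$$q_g=\Delta_g+P_g\quad(g\in\Omega_r),\qquad Y_S=V_S+\sum_{g\subseteq S,\ |g|=r}q_g\mathbf W_{S\setminus g}\quad(S\in\Omega_{t+r}).$$
The size of the $q_g$ does not depend on $b$, so the rate is $R_t$.

*Correctness:* By condition 1 of Lemma 3, user $h$ knows every $\mathbf W_{\mathcal T}$ with $\mathcal T\cap h\neq\emptyset$. Fix $\mathcal T$ disjoint from $h$, and put $S=h\cup\mathcal T$.

For $c\in A\subseteq h$, consider the packet $D_{A\cup\mathcal T,c}$. A summand indexed by $A'\ne A$ has subfile index $(A\cup\mathcal T)\setminus A'$. This index contains the nonempty set $A\setminus A'\subseteq h$, and the coefficient $Q_{A',c}$ is stored in cache $c$. The user can therefore remove all such summands. What remains is $Q_{A,c}\mathbf W_{\mathcal T}$ if $A\ne h$, and $Q_{h,c}\mathbf W_{\mathcal T}+G_cV_S$ if $A=h$.

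Multiplying these remainders by $\Gamma_h^{-1}L_{h,A,c}$ and adding them gives $V_S+P_h\mathbf W_{\mathcal T}$. The user also knows every term of $Y_S$ with $g\ne h$, because $S\setminus g$ meets $h$. Subtracting all of these from $Y_S$ leaves $\Delta_h\mathbf W_{\mathcal T}$.

*Privacy:* Let $\Xi$ consist of $W$, all security keys, and the seeds stored in the caches of $h$. Then $Z_h$ is a function of $\Xi$, and $q_h$ is a function of $(\Xi,d_h)$.

Given $\Xi$, the stack $(\Gamma_gP_g)_{g\ne h}$ is a constant plus the matrix of condition 3 applied to the remaining seeds. It is therefore uniform. Hence $(q_g)_{g\ne h}$ is uniform and independent of $\Xi$, for every $\mathbf d$. The triple $(X,Z_h,W)$ is a fixed function of $\Xi$, $d_h$ and $(q_g)_{g\ne h}$, so its law depends only on $d_h$.

*Security:* The $q_g$ are jointly independent of $W$. Given $W$ and all $q_g$, the keys $V_S$ make the $Y_S$ jointly uniform. Thus $I(W;X)=0$.

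**Remark 1.** If privacy is not required, take $w=(0,\dots,0,1/r)$, set all seeds to zero and drop condition 3. This gives the S-LFR pairs
$$\Big(\frac Nr(1-p_t)+\frac{t+r}{rC}R_t,\ R_t\Big).\tag{15}$$
They combine the data memory of [10] with the key memory of the Improved S-LFR scheme of [1].

## V. SP-LFR SCHEME WITH VIRTUAL CACHES

Put $C'=C\,2^{N\binom{C-1}{r-1}}$. We turn any S-LFR scheme with $C'$ caches into an SP-LFR scheme with $C$ caches and the same $N$, $r$, $M$ and $R$. Label the $C'$ virtual caches by the pairs $(c,\pi)$, where $c\in[C]$ and $\pi$ assigns a vector $\pi(g)\in\mathbb F_2^N$ to each real user $g\ni c$.

*Placement Phase:* The server runs the virtual placement with randomness $\Theta'$ and draws independent uniform labels $\pi_1,\dots,\pi_C$. Real cache $c$ stores $\pi_c$ and the content of virtual cache $(c,\pi_c)$.

*Delivery Phase:* The server computes $q_g=d_g+\sum_{c\in g}\pi_c(g)$ for each $g\in\Omega_r$. A virtual user of the form $\{(c,\pi'_c):c\in g\}$ is given the demand $q_g+\sum_{c\in g}\pi'_c(g)$. All other virtual users demand 0. The server sends all $q_g$ and the virtual broadcast $X'$. The sizes of the labels and of the $q_g$ do not depend on $F$.

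*Correctness:* Real user $g$ holds the caches of the virtual user $\{(c,\pi_c):c\in g\}$, whose demand is $d_g$.

*Privacy:* Put $\Xi=(W,\Theta',(\pi_c)_{c\in h})$. Every $g\ne h$ contains some $c\notin h$, and $\pi_c(g)$ occurs in no header other than $q_g$. So $(q_g)_{g\ne h}$ is uniform and independent of $\Xi$. As before, $(X,Z_h,W)$ is a fixed function of $\Xi$, $d_h$ and $(q_g)_{g\ne h}$.

*Security:* The $q_g$ are jointly independent of $(W,\Theta')$. Once they are fixed, so are the virtual demands, and then $X'$ is independent of $W$.

**Remark 2.** This scheme needs extremely large files. The scheme of Section IV has subpacketization $r!\binom Ct$.

## VI. MAIN RESULTS

**Theorem 1.** For $2\le r<C$, the lower convex envelope of the following pairs is achievable by SP-LFR schemes:
$$\Big(\frac Nr(1-p_t)+\kappa_t,\ R_t\Big),\qquad t\in[0:C-r+1],$$
where
$$\kappa_t=\frac1{\binom Ct}\min\left\{\binom{C-1}{t+r-1},\ \ \frac1r\binom{C-1}{t+r-1}+\sum_{j=1}^{r-1}\frac{\binom{C-1}{t+j-1}}{j\binom{r-1}{j}}\right\}.$$
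The first pair is $(M_0,K)$ and the last is $(N/r,0)$.

*Proof:* Substitute the two choices of Lemma 2 into (14), and use memory sharing. At $t=0$, the two entries of the minimum are $\binom{C-1}{r-1}=rK/C$ and, by (12), $M_0$. Every user other than a fixed user $h$ contains a cache outside $h$. Hence $K-1\le(C-r)\binom{C-1}{r-1}$, that is, $M_0\le rK/C$. ∎

**Remark 3.** Since $1-p_t\le rt/C$, the data memory is at most that in (1). The key memory is smaller by a factor of at least $\binom{t+r-1}{r-1}$. When $r\le C-2$, some user has two caches outside $h$, so $M_0<rK/C$. The ratio of $rK/C$ to $M_0$ tends to $r$ as $C\to\infty$.

**Theorem 2.** Let $2\le r<C$.

1. For every $\tau\in(0,1]$, the following SP-LFR pair is achievable:
$$M(\tau)=\frac Nr\big(1-(1-\tau)^r\big)+\frac\tau rR(\tau),\qquad R(\tau)=\Big(\frac1\tau-1\Big)^r.$$
2. With $C'$ as in Section V, $M^*(R)=\frac{N-(N-1)R}{r}$ for $0\le R\le1/\binom{C'}{r}$.
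3. For fixed $N$, $r$ and $R$, the quantities $M^*(R)$ and $M_S^*(R)$ converge to the same limit as $C\to\infty$.

*Proof:* An S-LFR scheme restricts to any subset of its caches, by letting the unused users demand 0. Section V therefore applies to the pairs (15) for any number $C''\ge C'$ of caches. Letting $C''\to\infty$ with $t/C''\to\tau$ proves part 1.

For part 2, use (15) with $C'$ caches and $t\in\{C'-r,\,C'-r+1\}$. These pairs are the two ends of the claimed segment. The converse is (2) with $s=r$ and $k=1$.

For part 3, indicate the number of caches by a second argument. By restriction, $M_S^*(R;C)$ is nondecreasing in $C$. It is at most $N/r$, so it converges. Section V gives
$$M_S^*(R;C)\le M^*(R;C)\le M_S^*(R;C'),$$
and the claim follows. ∎

Since $1-(1-\tau)^r\le r\tau$, we have
$$M(\tau)\le\Big(1+\frac1r\Big)N\tau\qquad\text{whenever }R(\tau)\le N.\tag{16}$$

**Theorem 3.** Let $2\le r<C$, with privacy as defined in Section II.

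1. If $N\ge K$, then $\frac12\min\{M_0,N/r\}\le M_{\min}\le\min\{M_0,N/r\}$, and
$$0\le M_0-M_{\min}\le\Big(M_0-\frac1r\Big)\Big(\frac rC\Big)^{\lfloor(N-1)/(K-1)\rfloor}.$$
2. If $N\ge2K$, then
$$0\le K-R^*(M_0)\le(rM_0-1)\Big(\frac rC\Big)^{\lfloor(N-2K)/(K-1)\rfloor}.$$
3. If $N\le K$, then
$$\frac{N}{r+(r!\,N)^{1/r}}\le M_{\min}\le\Big(1+\frac1r\Big)N^{1-1/r}.$$
4. If $N>K$, then $R_S^*(K/C)=K$.

*Proof:* Parts 1 and 2 combine Theorem 1 with Proposition 2.

For part 3, let $s\le C$ be the least integer with $\binom sr\ge N$. Then $(s-r)^r/r!\le\binom{s-1}{r}<N$, and (2) with $k=N$ gives $M\ge N/s$. The upper bound is (16) with $\tau=N^{-1/r}$.

For part 4, use (15) with $t=0$, and (2) with $s=C$ and $k=K$. ∎

Part 4 shows that the Improved S-LFR scheme of [1] is exactly optimal at $M=K/C$, where [1, Theorem 6] gives a factor of 2.

Let $\bar M(R)$ and $\bar R(M)$ be the least memory and the least rate obtained by memory sharing among the pairs of Theorem 1 and of Theorem 2, part 1.

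**Theorem 4.** Let $2\le r<C$.

1. For every $N\ge2$ and every $R\ge0$,
$$M_S^*(R)\le M^*(R)\le\bar M(R)\le2(r+1)\,M_S^*(R).$$
2. If $N\ge\min\{2rK,(3r)^r\}$, then for every $M\ge\bar M(\min\{N,K\})$,
$$\bar R(M)\le2(6r)^r\,R_S^*(M).$$
3. If $N>rK$, then for every $M\ge M_0$,
$$\bar R(M)\le\Big(1+\frac{C+1}{C}\cdot\frac{rK}{N-rK}\Big)R_u(M).$$
For $N\ge2rK$, this factor is at most $2+1/C$.

*Proof:* See the Appendix. ∎

**Remark 4.** The scheme of [1] does not satisfy part 1 with any factor that depends only on $r$. Its key memory equals $\frac rC\binom{C-t}{r}$, which tends to infinity with $C$, uniformly over $t\le C/2$. For fixed $N$ and large $C$, all its points therefore have $M\ge N/2$. By (16), memory $(1+1/r)N^{1-1/r}$ is enough for rate $N$.

**Example 2.** Take $C=15$, $r=3$ and $N=K=455$, one of the networks plotted in [1]. The weights (11) are $(\frac12,\frac12,\frac13)$. Memory values in the table are rounded to two decimals.

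| $t$ | Rate | Key memory in [1] | $\kappa_t$ | Total memory in [1] | Total memory in Theorem 1 |
|---|---|---|---|---|---|
| 0 | 455 | 91.00 | 37.83 | 91.00 | 37.83 |
| 1 | 91 | 72.80 | 11.59 | 103.13 | 41.92 |
| 2 | 28.6 | 57.20 | 5.34 | 117.87 | 61.68 |
| 3 | 11 | 44.00 | 2.97 | 135.00 | 81.30 |

At $M=91$, the rate falls from 455 to less than 11.

## VII. CONCLUSION

Storing privacy keys as multicast messages reduces the key memory of SP-LFR in the combinatorial topology. Together with virtual caches, it gives the optimal memory within a factor $2(r+1)$ at every rate. For privacy against a user who knows the library, the point $(\frac{K-1}{C-r},K)$ is optimal in both coordinates up to terms exponentially small in $N$. We have not determined $M_{\min}$ exactly for finite $N$, and our gaps to the unrestricted optimum over the whole tradeoff grow with $r$.

## APPENDIX: PROOF OF THEOREM 4

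**Part 1.** Only the last inequality needs proof. For $0\le\rho\le N$, let $s(\rho)$ be the least integer $s\ge r$ with $\binom sr\ge2\rho$. If $s=s(\rho)>r$, then
$$(s-r)^r\le r!\binom{s-1}{r}<2\,r!\,\rho\le r^r\rho .$$
So $s(\rho)\le r(1+\rho^{1/r})$ in all cases. Taking $\tau=1/(1+\rho^{1/r})$ in (16) gives
$$\bar M(\rho)\le\frac{(r+1)N}{s(\rho)}.\tag{17}$$
Now put $\rho=\min\{R,N\}$.

*Case 1: $\min\{2\rho,N\}\le K$.* Use (2) with $s=\min\{s(\rho),C\}$ and $k=\min\{N,\binom sr\}$. Then $k\ge\min\{2\rho,N\}$. If $k=N$, the right side of (2) is $N$. Otherwise $2\rho\le k<N$, so $R=\rho\le k/2$ and the right side is at least $N/2$. Hence $M_S^*(R)\ge N/(2s(\rho))$, and (17) gives the claim.

*Case 2: $N>K$ and $R>K/2$.* Write $\min\{R,K\}=K(1-\theta/2)$ with $\theta\in[0,1)$. Since $s(K/2)=C$, (17) gives $\bar M(K/2)\le(r+1)N/C$. Memory sharing with $(M_0,K)$, where $M_0\le rK/C$, yields
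$$C\bar M(R)\le\theta(r+1)N+(1-\theta)rK.$$
On the other hand, (2) with $s=C$ and $k=K$ gives
$$CM_S^*(R)\ge\frac\theta2N+\Big(1-\frac\theta2\Big)K.$$
Comparing the coefficients of $N$ and $K$ proves the claim.

**Part 2.** Put $\mu=M/N$. For $\mu\ge1/r$, we have $\bar R(M)=0$.

Suppose that $\mu\le1/(2r)$. Take $s=\min\{C,\lfloor1/(2\mu)\rfloor\}$ and $k=\min\{N,\binom sr\}$ in (2). Since $sM\le N/2$, this gives $R_S^*(M)\ge k/2$. Using $\binom sr\ge(s/r)^r$ and $\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$, we obtain
$$R_S^*(M)\ge\tfrac12\min\{N,K,(4r\mu)^{-r}\}.$$
By the assumption on $M$, $\bar R(M)\le\min\{N,K\}$. If $(3/(2\mu))^r\le N$, then (16) with $\tau=2\mu/3$ also gives $\bar R(M)\le(3/(2\mu))^r$. In either case,
$$\bar R(M)\le\min\{N,K,(3/(2\mu))^r\}\le2(6r)^rR_S^*(M).$$

Suppose next that $1/(2r)<\mu<1/r$. We first show that $\bar R(N/(2r))\le(3r)^r$. If $N\ge(3r)^r$, this is (16) with $\tau=1/(3r)$. Otherwise $2rK\le N<(3r)^r$, so $M_0\le N/(2r)$ and the pair $(M_0,K)$ suffices. Memory sharing with $(N/r,0)$ now gives $\bar R(M)\le2(3r)^r(1-r\mu)$. Finally, (2) with $s=r$ and $k=1$ gives $R_S^*(M)\ge1-r\mu$.

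**Part 3.** Put $\sigma=rK/N<1$, so that $M_0\le\sigma N/C$. The function $\bar R$ is convex, and $R_u$ is linear between consecutive multiples of $N/C$. It is therefore enough to check $M=M_0$ and $M=Nt/C$ for $t\ge1$.

At $M_0$, we have $\bar R\le K$ and $R_u\ge K(1-\sigma)$. The ratio is at most $1+rK/(N-rK)$. For $t\ge C-r+1$, both rates vanish.

Let $1\le t\le C-r$, and put $\delta_i=(i+r)R_i/N$. Since $\binom{i+r}{r}\ge(i+r)/r$, we have $\delta_i\le\sigma$. By Theorem 1 and Remark 3, the rate $R_i$ needs memory at most $\frac NC(i+\delta_i)$. Share memory between $i=t-1$ and $i=t$, giving the first point the weight
$$\beta=\frac{\delta_t}{1+\delta_t-\delta_{t-1}}\le\min\Big\{1,\frac{\delta_t}{1-\sigma}\Big\}.$$
The resulting memory is at most $Nt/C$. Hence
$$\frac{\bar R(Nt/C)}{R_t}\le1+\frac{(t+r)(R_{t-1}-R_t)}{N-rK}.$$
From $R_t/R_{t-1}=\frac{t(C-t-r+1)}{(t+r)(C-t+1)}$, we get
$$(t+r)(R_{t-1}-R_t)=\frac{r(C+1)R_{t-1}}{C-t+1}\le\frac{r(C+1)K}{C}.$$
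The last step uses $R_{t-1}\le\binom{C-t+1}{r}\le K(C-t+1)/C$. This proves part 3. ∎

## REFERENCES

[1] M. Chinnapadamala and B. S. Rajan, "Security and privacy in cache-aided linear function retrieval for multi-access coded caching," arXiv:2301.07317, 2023.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] A. Sengupta, R. Tandon and T. C. Clancy, "Fundamental limits of caching with secure delivery," *IEEE Trans. Inf. Forensics Security*, 2015.

[4] K. Wan and G. Caire, "On coded caching with private demands," *IEEE Trans. Inf. Theory*, 2021.

[5] S. Kamath, "Demand private coded caching," arXiv:1909.03324, 2019.

[6] K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, 2021.

[7] Q. Yan and D. Tuninetti, "Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval," *IEEE Trans. Inf. Forensics Security*, 2021.

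[8] P. N. Muralidhar, D. Katyal and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," in *Proc. IEEE ITW*, 2021.

[9] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[10] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686.

[11] M. Chinnapadamala and B. S. Rajan, "Security, privacy and linear function retrieval in multi-access combinatorial topology with private cache," in *Proc. IEEE ITW*, 2024.

[12] M. Chinnapadamala and B. S. Rajan, "Secrecy and privacy in multi-access combinatorial topology," arXiv:2504.09952, 2025.

[13] H. Fang, Q. Lu, N. Liu and W. Kang, "Secure multi-access coded caching: A lifting approach," arXiv:2610.05136, 2026.

[14] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.

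[15] M. Soleymani and H. Mahdavifar, "Distributed multi-user secret sharing," arXiv:1801.04384.

[16] J. Wu, N. Liu and W. Kang, "The capacity region of distributed multi-user secret sharing under the perfect privacy condition," arXiv:2302.03920, 2023.
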